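\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\st}[1]{\textsf{#1}}

\title{Sending a Message with Unknown Noise When the Past Is Public}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice must deliver an $L$-bit message to Bob over a two-way channel on which an adversary flips a finite number $T$ of bits. Neither player knows $T$, Bob does not know $L$, and both must terminate. Existing algorithms for this problem assume a private channel. We show that it is enough to hide each bit during the step in which it is sent. The adversary may know the message, all earlier bits and all earlier coin tosses. As in previous work, it pays one flip to change the value heard during a silence.

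Let $L+R$ be the least block length that the Hamming bound permits for $L$ message bits and $T$ errors. For every fixed $\gamma>0$, our algorithm succeeds with probability at least $1-\delta$ within $L+(1+\gamma)R+O_\gamma(\log(L/\delta))$ steps of a full-duplex channel, for all $T$ at once. Essentially $L+R$ steps are necessary even if the channel is private and $L$ and $T$ are known. On a half-duplex channel the same upper bound holds for $T\le L/14$, and for all $T$ with $R+2T$ in place of $R$. The algorithm uses no shared randomness. It is not computationally efficient.
\end{abstract}

\section{Introduction}

For how long must a channel keep its bits secret if the amount of noise is unknown? Aggarwal, Dani, Hayes and Saia~\cite{adhs} send an $L$-bit message past an unknown number $T$ of adversarial flips, with error probability $\delta$, at a cost of
\begin{equation}\label{eq:old}
L+O\left(T+\min\left(T+1,\frac{L}{\log L}\right)\log\frac{L}{\delta}\right)
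\end{equation}
bits. Their adversary never sees the channel. At the other extreme, an adversary that reads each bit before deciding whether to flip it can impersonate either player, and the task is impossible~\cite[Theorem 6.1]{dani}.

We study the adversary that is one step slower than this. It sees everything that has happened, including the players' coin tosses, but must decide on each flip before the current bit is drawn. We call it \emph{strictly causal}. The players cannot set up a secret key against it, since it learns whatever they learn. We show that the task is nevertheless possible, and that on a full-duplex channel it takes essentially no longer than it would with complete privacy and known $T$.

Our benchmark is the Hamming bound. With logarithms to base $2$, let
\[
V(n,T)=\sum_{i\le T}\binom ni,\qquad H(L,T)=\min\{n: 2^L\,V(n,T)\le 2^n\},\qquad R(L,T)=H(L,T)-L.
\]
The channels in the following theorems are defined in Section~\ref{sec:model}.

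\begin{theorem}\label{thm:main}
For every $\gamma>0$ and $\delta\in(0,1/2]$ there is an algorithm, in which neither player knows $T$ and Bob does not know $L$, with the following guarantee against every strictly causal adversary. With probability at least $1-\delta$, Bob outputs Alice's message and both players terminate within
\[
L+(1+\gamma)R(L,T)+O_\gamma\left(\log\frac L\delta\right)
\]
steps of the full-duplex channel. On the half-duplex channel this bound holds when $T\le L/14$, and it holds for all $T$ with $R(L,T)+2T$ in place of $R(L,T)$. There it also bounds the total number of bits sent.
\end{theorem}

The classical volume argument gives a converse. It uses only \emph{oblivious} adversaries, whose actions are fixed in advance, so it applies to private channels too.

\begin{theorem}\label{thm:lower}
The following hold on both channels.
\begin{enumerate}
\item Let the players know $L\ge2$ and $T$. If Bob outputs the message within $N$ steps with probability at least $1/2$, for every message and every oblivious adversary with at most $T$ flips, then $N\ge H(L-1,T)$.
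\item Let $\delta\le1/4$. Suppose that one algorithm, in which $T$ is unknown and Bob does not know $L$, does this within $N(L,T)$ steps with probability at least $1-\delta$, for all $L$ and $T$. Then $N(L,T)\ge H(L,T)$ always. Moreover, for each $T$ there are infinitely many $L$ with $N(L,T)\ge H(L,T)+\log(L/\delta)$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:volume}, $H(L,T)-H(L-1,T)\le\gamma R(L,T)+O_\gamma(1)$. So on the full-duplex channel, privacy and knowledge of $L$ and $T$ together can save only an arbitrarily small fraction of the redundancy, plus a logarithmic term.

Theorem~\ref{thm:main} improves on~\eqref{eq:old} even for private channels. For $T\ge1$ we have $R(L,T)=\Theta(T\log(2+L/T))$. For example, when $T=L/\log L$ and $\delta=1/L$, the overhead falls from $O(L)$ to $O(L\log\log L/\log L)$. The term $\log(1/\delta)$ is also paid only once. With cost measured in steps, the two theorems supply the matching bounds asked for in~\cite{adhs}.

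Another case of interest is a known budget of $\rho n$ flips in $n$ full-duplex steps, where $\rho<1/2$. Write $h$ for binary entropy. Theorem~\ref{thm:main} shows that every rate below $1-h(\rho)$ is achievable against a strictly causal adversary, although the adversary may spend its budget on the feedback as well.

\subsection{Related Work}

\noindent\textbf{Unknown Noise.}
Dani, Hayes, Movahedi, Saia and Young~\cite{dani} introduced unbounded noise for interactive protocols, along with the rule for silence that we use. Fargion, Gelles and Gupta~\cite{fgg} simulate an $N$-bit protocol with $O(N+T)$ bits and error $2^{-\Omega(N)}$. In both papers, as in~\cite{adhs}, the adversary does not observe the channel. Gelles and Iyer~\cite{gi} allow it to observe the channel, but only to erase. From~\cite{adhs} we take the outline of our algorithm: send redundancy until a fingerprint matches, use silence to terminate, and send the length first.

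\medskip\noindent\textbf{Delayed Adversaries.}
Dey, Jaggi, Langberg and Sarwate treat one-way channels with a known noise rate $\rho$. They achieve rate $1-h(\rho)$ against flips when the adversary's delay is linear in the block length~\cite{djls10}, and rate $1-\rho$ against erasures when the delay is one step~\cite{djls16}. The second construction adds private noise at several levels, a precursor of our amplitudes.

Bakshi, Prabhakaran, Dey and Kosut~\cite{bpdk} characterize when keyless authentication is possible against an adversary that sees past outputs. Their result covers bit flips, because a fresh random bit cannot be forced to a chosen value. Integrity codes~\cite{icodes} rest on a similar asymmetry, and so does our algorithm. In~\cite{bpdk}, however, the receiver may reject whenever the adversary is active, whereas we must charge every rejection to the adversary at the optimal rate. When $T\gg L$, one more flip increases $H(L,T)$ by only about two. So we need unforgeable packets that get through, in both directions, unless the adversary spends almost one flip for every two steps. Constructing them is the main new ingredient here.

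\medskip\noindent\textbf{Feedback and Rateless Codes.}
Berlekamp~\cite{berlekamp} proved the volume bound for codes with noiseless feedback. He also showed that, against worst-case errors, such codes cannot have positive rate beyond an error fraction of $1/3$. Shayevitz and Feder~\cite{sf} and Eswaran, Sarwate, Sahai and Gastpar~\cite{essg} adapt their rate to an unknown noise sequence, using noiseless feedback and common randomness. We have neither resource. Pruning a decoded list with a short hash goes back to Guruswami~\cite{gur} and Langberg~\cite{langberg}. Our packets use Kelly's proportional betting~\cite{kelly}, and, as in Horstein's scheme~\cite{horstein}, the sender's signal depends on the receiver's current estimate.

\subsection{Formal Model}\label{sec:model}

\paragraph{Initial state.}
Alice holds $M\in\{0,1\}^L$ with $L\ge1$. Both players know $\gamma$ and $\delta$. They have independent coins and a common clock, and local computation is free. Channel bits are written as $\pm1$.

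\paragraph{Channel steps.}
The \emph{full-duplex} channel has one wire in each direction. In a step, each player may send one bit, and hears the other player's wire. The \emph{half-duplex} channel has a single wire. In a step, each player either sends one bit on it or listens to it. We put $c=1$ for the first channel and $c=2$ for the second.

\paragraph{Silence.}
We follow~\cite{dani,adhs}. A wire is silent in a step if nobody sends on it. A listener still hears a bit. The adversary chooses that bit at no cost in the first step of a silent run. Each later step of the run repeats the previous bit, unless the adversary spends a flip on it.

\paragraph{The adversary.}
The adversary knows $M$ and the algorithm. Before each step it sees all bits and coin tosses of earlier steps, and commits to its action on each wire. The players then draw their bits for that step. We write $T$ for the total number of flips in the execution. It must be finite, and it may depend on the course of the execution. Our cost bounds hold, with the realized value of $T$, on an event of probability at least $1-\delta$. We claim nothing outside that event.

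\subsection{Paper Organization}
Section~\ref{sec:packets} constructs the packet exchange. Section~\ref{sec:known} gives the algorithm for known $L$, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:unknown} handles unknown $L$ and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conclusion} lists open problems.

\section{Exchanging Packets}\label{sec:packets}

Fix $\eta>0$ such that $1/\eta$ is an integer and $\theta:=13\eta\le1/16$. We will eventually take $\theta$ to be a small multiple of $\gamma$. We use the Azuma--Hoeffding inequality in the following form: a sum of $m$ martingale differences, each conditionally confined to an interval of length $2$, exceeds $z>0$ with probability at most $e^{-z^2/(2m)}$.

\subsection{Notation}

\paragraph{Pulses.}
In a \emph{pulse}, each player sends $\ell$ bits, where $\ell$ is a constant chosen below. They send simultaneously on the full-duplex channel, and Alice goes first on the half-duplex channel. Before the pulse, each player chooses an \emph{amplitude} $a\in[-1,1]$. Each of that player's bits is drawn afresh, in the step in which it is sent, with mean $a$. A player's \emph{reading} is the average of the $\ell$ bits heard from the other player.

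If $f_A$ of Alice's bits and $f_B$ of Bob's bits are flipped, the \emph{gains} of the two directions are $1-2f_A/\ell$ and $1-2f_B/\ell$. The \emph{clarity} of the pulse is
\[
\beta=1-2(f_A+f_B)/\ell,
\]
which is at most either gain. We will see that a reading is close to the amplitude times the gain. Thus the adversary can weaken or negate a signal, but cannot strengthen it.

\paragraph{Blocks.}
Put
\[
s=2/\eta,\qquad P=1/\eta,\qquad Q=s/\eta^2,\qquad J=PQ,\qquad \zeta=1/Q,\qquad \Lambda=16Q.
\]
A \emph{block} consists of $J$ pulses and attempts to carry $s$ bits each way. It does so in consecutive \emph{parts} $u=1,\dots,2s$, of variable duration, each carrying one bit from a \emph{speaker} to a \emph{receiver}. Alice is the speaker in odd parts and Bob in even parts. Whoever holds the roles, we call the speaker ``she'' and the receiver ``he''.

\paragraph{Rungs.}
Part $u$ has a \emph{rung} $(u,p,x)$ for every integer $0\le p\le Q$ and every $x\in\zeta\mathbb Z\cap(-2,2)$. These are ordered lexicographically and followed by one \emph{closing rung} of part $u$. Number the rungs of all parts, in order, as $1,\dots,Z$. Add a rung $0$, which also counts as a closing rung. Define
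\[
A_i=\eta\,\Lambda^{i-Z}\qquad(0\le i\le Z).
\]
Finally, choose $\ell$ so that
\begin{equation}\label{eq:ell}
4J\,e^{-A_0^2\ell/2}\le 2^{-2/\eta}.
\end{equation}
In particular $\ell\ge2/\eta^2$. A block is \emph{accurate} if every reading in it is within $A_0$ of the corresponding amplitude times the gain.

\subsection{Sending a Bit by Betting}

Here is the idea. The speaker holds a bit $v\in\{\pm1\}$, and the receiver keeps a total $x$, initially $0$. Think of $W=1+vx$ as the speaker's wealth. She sends an amplitude proportional to $vW$. He adds a multiple of his reading to $x$, so that a gain of $g$ multiplies $W$ by $1+\eta g$. The wealth stays positive whatever the adversary does, so $x$ can never go far in the wrong direction. On the other hand, the wealth grows unless the average gain is close to zero or negative, which requires flipping nearly half of the bits.

The speaker must learn $x$ over the same corrupted channel. The receiver therefore announces $x$ by his choice of rung, and she answers at the scale of the rung she has heard. If she has been misled, then she is on a lower rung, and her answer is too weak to matter.

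We now give the rules. At the start of a block, Alice is on rung $0$ and Bob is on rung $(1,0,0)$. A player on a closing rung $i$ uses amplitude $A_i$. Otherwise the players act as follows.

\begin{description}
\item[Receiver of part $u$.] On rung $i=(u,p,x)$ he uses amplitude $A_i$ for $P$ pulses, which form a \emph{phase}. Let $\bar r$ be his mean reading in the phase, and let $x'$ be a multiple of $\zeta$ nearest to $x+4\eta\bar r/A_i$. If $|x'|<2$, he moves to $(u,p+1,x')$. Otherwise he \emph{records} the sign of $x'$ as the bit of part $u$ and moves to the closing rung of part $u$. If $u<2s$, he then becomes the speaker of part $u+1$.

\item[Speaker of part $u$, holding $v$.] On rung $i=(u,p,x)$ she uses amplitude
\[
A_i\,v\,(1+p\zeta+vx)/4 .
\]
After every pulse, with reading $r$, she moves to the highest rung $i$ of part $u$ with $r>2A_{i-1}$, if there is one above her current rung. If this is the closing rung of part $u$ and $u<2s$, she continues at once to $(u+1,0,0)$ and becomes the receiver of part $u+1$.
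\end{description}

In every execution, a player on rung $i$ uses an amplitude of absolute value at most $A_i\le\eta$. The term $p\zeta$ compensates for rounding errors.

\begin{lemma}\label{lem:block}
In an accurate block, every recorded bit is correct. If in addition the mean clarity of the block exceeds $9\eta$, then all $2s$ bits are recorded.
\end{lemma}

\begin{proof}
We begin with two observations.
\begin{enumerate}
\item[(i)] A player on rung $i$ produces a reading of absolute value at most $A_i+A_0\le2A_i$. So a speaker never selects a rung above that of the other player.
\item[(ii)] If a player uses amplitude $A_i$, $i\ge1$, in a pulse with $\beta\ge\eta$, then the other player reads at least $\eta A_i-A_0\ge(\eta\Lambda-1)A_{i-1}>2A_{i-1}$.
\end{enumerate}
Say that part $u$ \emph{runs} from the arrival of its receiver on $(u,0,0)$ until he records. By (i) and induction on $u$, the parts run in order, and while a part runs its speaker is never above its receiver. Between two parts there is a \emph{handover}, in which the old receiver stays on the closing rung until the old speaker selects it.

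Fix a part, with speaker's bit $v$. Let $x_0=0,x_1,\dots,x_m$ be the receiver's totals, where $m\le Q$ is the number of completed phases. Put $W_p=1+p\zeta+vx_p$. Consider a completed phase on rung $i=(u,p,x_p)$. Let $S$ be the set of its pulses in which the speaker is also on rung $i$. Let $g_p\in[-1,1]$ be the sum over $S$ of the gains in the speaker's direction, divided by $P$.

In a pulse of $S$, the receiver's reading is within $A_0$ of $A_ivW_p/4$ times the gain. In any other pulse it is within $2A_{i-1}$ of zero. Hence $4\eta\bar r/A_i$ is within $8\eta/\Lambda\le\zeta/2$ of $\eta vW_pg_p$. Rounding adds an error of at most $\zeta/2$, so
\begin{equation}\label{eq:wealth}
W_p(1+\eta g_p)\;\le\;W_{p+1}\;\le\;W_p(1+\eta g_p)+2\zeta .
\end{equation}
Since $W_0=1$, every $W_p$ is positive. Thus $vx_p>-1-p\zeta\ge-2$, and $|x_p|\ge2$ forces $x_p$ to have sign $v$. This proves the first claim.

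For $p<m$ we have $|x_p|<2$, and so $W_p<4$. By~\eqref{eq:wealth},
\[
\prod_{p<m}(1+\eta g_p)\le W_m\le4(1+\eta)+2\zeta<e^2 .
\]
Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
\begin{equation}\label{eq:gains}
\sum_{p<m}g_p\le 2/\eta+\eta m .
\end{equation}
By (i) and (ii), a pulse with $\beta\ge\eta$ brings the speaker to the receiver's rung. So a phase has at most one such pulse outside $S$, and the clarities of phase $p$ sum to at most $1+\eta P+Pg_p=2+Pg_p$. By~\eqref{eq:gains}, the clarities of all completed phases sum to at most $3m+2/\eta^2$. An unfinished phase contributes at most $P$. By (ii), the handover after the part has at most one pulse with $\beta\ge\eta$.

Therefore, if the part and its handover together occupy $N$ pulses, their clarities sum to at most
\[
3\eta N+2/\eta^2+P+1\le 3\eta N+3/\eta^2 .
\]
If some bit is never recorded, then at most $2s$ parts and their handovers cover the entire block. Its clarities then sum to at most $3\eta J+6s/\eta^2=9\eta J$. This proves the second claim.
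\end{proof}

\begin{lemma}\label{lem:accurate}
If both players follow the rules of a block, then, conditioned on any history before it, the block is inaccurate with probability at most $2^{-2/\eta}$.
\end{lemma}

\begin{proof}
Consider one direction of one pulse, with amplitude $a$ and sent bits $X_t$. Let $e_t=-1$ if bit $t$ is flipped, and $e_t=1$ otherwise. The reading minus the amplitude times the gain equals $\frac1\ell\sum_t(X_t-a)e_t$. Since $e_t$ is fixed before $X_t$ is drawn, the summands are martingale differences. So this quantity exceeds $A_0$ in absolute value with probability at most $2e^{-A_0^2\ell/2}$. Sum over the $2J$ readings and apply~\eqref{eq:ell}.
\end{proof}

\subsection{Rounds}

A \emph{round} with packet length $k$ consists of $k$ blocks. Each player is allotted $b=kJ\ell$ sending steps, and the round takes $cb$ steps. The round is \emph{clear} if it contains at most $(1-\theta)b/2$ flips in total, and \emph{jammed} otherwise.

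Fix a code with $2^k$ words of length $k$ over the alphabet $\{\pm1\}^s$, any two of which agree in at most $\eta k$ positions. It can be chosen greedily, because each chosen word excludes at most $2^k2^{s(1-\eta)k}=2^{-k}2^{sk}$ words.

A player \emph{talks} in a round by encoding a $k$-bit \emph{packet} and following the block rules, with one symbol per block. A packet is \emph{delivered} to that player if it is the only one whose codeword agrees with more than $2\eta k$ of the symbols that the player has fully recorded. A player who sends nothing in the round is \emph{silent}.

A talking or silent player also computes $\sum y_{t-1}y_t$. Here the $y_t$ are the bits heard in the other player's allotted steps, and the sum is over consecutive steps within a pulse. The player \emph{hears silence} if this sum exceeds $2\eta b$.

\begin{lemma}\label{lem:round}
Conditioned on any history before a round, and on the packets, the following hold.
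\begin{enumerate}
\item Suppose both players talk. Except with probability $2^{-k}$, no wrong packet is delivered and, if the round is clear, both packets are delivered.
\item If one player talks, the other hears silence with probability at most $2^{-k}$.
\item If one player is silent and the round is clear, the other hears silence.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma~\ref{lem:accurate} and a union bound over sets of blocks, more than $\eta k$ blocks are inaccurate with probability at most $2^k(2^{-2/\eta})^{\eta k}=2^{-k}$. Suppose this does not happen. By Lemma~\ref{lem:block}, a wrong codeword agrees with the recorded symbols in at most $\eta k$ accurate blocks, and hence in at most $2\eta k$ blocks.

A clear round has mean clarity at least $\theta$. Clarity never exceeds $1$, so at least $(\theta-9\eta)k=4\eta k$ blocks have mean clarity above $9\eta$. At least $3\eta k$ of them are accurate, and in these both symbols are recorded correctly.

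(2) All amplitudes are at most $\eta$ in absolute value, so $y_{t-1}y_t$ has conditional mean at most $\eta$ given the past. There are at most $b$ terms. The probability is therefore at most $e^{-\eta^2b/2}\le2^{-k}$.

(3) The sum has $b-b/\ell$ terms, and each term equal to $-1$ costs a flip. So it is at least $b-b/\ell-(1-\theta)b>2\eta b$.
\end{proof}

\section{Known $L$}\label{sec:known}

In this section and the next, Bob knows $L$. Alice spends most of her time sending a fixed codeword, which the adversary can predict and alter at will. Bob uses it only to form a list of candidates. He accepts a candidate only on the evidence of a fingerprint delivered in a packet.

\subsection{Notation}

\paragraph{Volumes.}
Let $F(n,t)=n-\log V(n,t)$, so that $H(L,t)$ is the least $n$ with $F(n,t)\ge L$. The function $F$ is nonincreasing in $t$. Since $V(n+1,t)=2V(n,t)-\binom nt$, we also have $0\le F(n+1,t)-F(n,t)\le1$.

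\begin{lemma}\label{lem:volume}
Let $L\ge1$ and $t\ge0$ be integers.
\begin{enumerate}
\item $H(1,t)=2t+1$ and $H(L,t+1)\ge H(L,t)+2$. In particular, $R(L,t)\ge2t$.
\item If $t+1\le L/14$, then $H(L,t+1)\ge H(L,t)+4$.
\item If $a\ge0$ and $F(n,t)<L+a$, then $n\le H(L,t)+\theta t+4a/\theta+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The identity follows from $F(2t,t)<1=F(2t+1,t)$. Put $n=H(L,t+1)-2\ge2t+1$. Then
\[
V(n+2,t+1)=4V(n,t)+\binom n{t+1}-\binom nt\ge4V(n,t),
\]
so $F(n,t)\ge F(n+2,t+1)\ge L$. The last assertion follows from $H(L,0)=L$.

(2) Put $n=H(L,t+1)-4\ge L+2t-2$. Then $n-t\ge12(t+1)$, and
\[
V(n+4,t+1)\ge V(n,t+1)+4V(n,t)\ge\left(\frac{n-t}{t+1}+4\right)V(n,t)\ge16V(n,t).
\]
Again $F(n,t)\ge L$.

(3) Let $m\ge(2+\theta)t$. For $1\le i\le t$ we have $\binom m{i-1}/\binom mi\le t/(m-t+1)$, so $V(m,t)\le\binom mt\frac{m-t+1}{m-2t+1}$. Hence
\[
F(m+1,t)-F(m,t)=-\log\left(1-\frac{\binom mt}{2V(m,t)}\right)\ge\frac{m-2t+1}{2(m-t+1)}\ge\frac\theta4 .
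\]
Since $H(L,t)\ge2t$, it follows that $F(m,t)\ge L+a$ at $m=H(L,t)+\lceil\theta t\rceil+\lceil4a/\theta\rceil$. So $n$ is smaller than this value.
\end{proof}

\paragraph{Epochs.}
Time is divided into \emph{epochs} of $K=\lceil\theta^{-2}\rceil$ rounds. Let $n_j$ be the number of steps before epoch $j$, so $n_1=0$. The rounds of epoch $j$ have packet length
\[
k_j=3\kappa_j,\qquad\text{where}\quad\kappa_j=\left\lceil\log\frac{8K(n_j+2)^4}{\delta}\right\rceil .
\]
Epoch $j$ has at least $Kk_j$ steps and at most $O_\theta(\log((n_j+2)/\delta))$ steps. These boundaries do not depend on $L$. Let $E$ be the least $j$ with $n_j\ge L$.

\paragraph{Fingerprints.}
A \emph{word} is a nonempty $0/1$ string. The \emph{message word} is $w_M=1M$; its first bit is needed only in Section~\ref{sec:unknown}. In epoch $j$, the fingerprint of a word $w$ with seed $\sigma\in GF(2^{\kappa_j})$ is the $k_j$-bit packet
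\[
\Big(\min\{|w|,n_j+1\},\ \sigma,\ \sum_i w_i\sigma^{i-1}\Big).
\]
Suppose $w\ne w'$ and $|w'|\le n_j$. For a uniform seed, their fingerprints agree with probability at most $n_j2^{-\kappa_j}$. Indeed, either the first entries differ, or the last entries are values of distinct polynomials of degree less than $n_j$.

\paragraph{The data code.}
Every word $w$ has an infinite codeword $C(w)\in\{\pm1\}^{\mathbb N}$, indexed by the steps of the common clock. Bob will not know exactly when Alice was sending it, so he tries all possibilities.

A \emph{segment} is a run of consecutive rounds that ends at the end of an epoch. A \emph{schedule} $D$ is a finite set of disjoint segments. Let $|D|$ be the number of steps it covers, and let $d_D$ be Hamming distance on those steps. Let $\pi(D)$ be the sum of $k_j$ over the epochs $j$ at which its segments end. Put $\lambda(w)=|w|+2\log|w|+2$.

A word $w$ is \emph{plausible} for $y\in\{\pm1\}^n$ if some schedule $D$ within the first $n$ steps satisfies
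\begin{equation}\label{eq:plausible}
F\big(|D|,\,d_D(y,C(w))\big)\ge\lambda(w)+\pi(D).
\end{equation}
Such a word has length at most $n$.

\begin{lemma}\label{lem:list}
The codewords can be chosen so that, for every $n$ and every $y\in\{\pm1\}^n$, at most $2n+1$ words are plausible for $y$.
\end{lemma}

\begin{proof}
Choose all codeword bits independently and uniformly. At most $jK$ segments end at epoch $j$. Since $n_j+2\ge j+1$,
\[
\sum_D2^{-\pi(D)}\le\prod_j\left(1+jK2^{-k_j}\right)\le2,\qquad\text{and also}\qquad\sum_w2^{-\lambda(w)}\le\frac12 .
\]
Fix $y$. For given $w$ and $D$, the probability that $d_D(y,C(w))\le t$ is $2^{-F(|D|,t)}$. So~\eqref{eq:plausible} has probability at most $2^{-\lambda(w)-\pi(D)}$, and the expected number of plausible words is at most $1$.

Different words are plausible independently. Hence $2n+2$ or more of them are plausible with probability at most $1/(2n+2)!\le2^{-2n-1}$. The sum of this bound over all $n\ge1$ and all $y$ is $1/2$. For $n=0$ no word is plausible.
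\end{proof}

We fix such a code as part of the algorithm. The adversary knows it.

\subsection{Algorithm Overview}

Bob keeps a record $y$ of the bits he hears, with $y_t=1$ in steps where he is not listening. His \emph{list} in epoch $j$ is the set of words plausible for $y_1\cdots y_{n_j}$.

In each round, each player is in one of the states of Table~\ref{tab:alg}. Before epoch $E$, Alice is in \st{Data} and Bob is in \st{Listen}. Every epoch $j\ge E$ begins with a \emph{reset} by the players who are still running. Alice draws a new seed and enters \st{Ask}. Bob enters \st{Open}, unless he is in \st{Accept}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llp{0.28\textwidth}p{0.44\textwidth}@{}}
\toprule
Player & State & During the round & At the end of the round\\
\midrule
Alice & \st{Ask} & Talk, with the fingerprint of $w_M$ as packet. & If ``reject'' is delivered, enter \st{Wait}. If ``accept'' is delivered, terminate.\\
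& \st{Wait} & Be silent. & On hearing silence, enter \st{Data}.\\
& \st{Data} & Send $C(w_M)_t$ in every step $t$. & Stay.\\
\midrule
Bob & \st{Open} & Talk, with packet ``pending''. & If a fingerprint is delivered and a word on the list matches it, accept that word and enter \st{Accept}. If one is delivered and no word matches, enter \st{Reject}.\\
& \st{Reject} & Talk, with packet ``reject''. & On hearing silence, enter \st{Listen}.\\
& \st{Accept} & Talk, with packet ``accept''. & On hearing silence, output the accepted word without its first bit, and terminate.\\
& \st{Listen} & Be silent. & Stay.\\
\bottomrule
\end{tabular}
\caption{The algorithm for known $L$. A player whose condition is not met keeps the same state.}
\label{tab:alg}
\end{table}

\subsection{Example Run}
Suppose that a burst of flips before epoch $E$ keeps $w_M$ off Bob's list, and that there are no flips afterwards.
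\begin{enumerate}
\item In the first round of epoch $E$, Bob receives the fingerprint and finds no match.
\item In the second round, Alice receives ``reject'' and falls silent.
\item In the third round, Bob hears silence and falls silent too.
\item In the fourth round, Alice hears silence. She sends codeword bits for the other $K-4$ rounds.
\item This repeats until $w_M$ is on the list. Then Bob accepts it, Alice learns this and terminates, and Bob hears silence and terminates.
\end{enumerate}
The order of the first four rounds matters. A player who is silent or sending data can be impersonated. Each player therefore stops talking only after the other has stopped acting on packets.

\section{Analysis}\label{sec:analysis}

There are three kinds of bad event.
\begin{enumerate}
\item \emph{Packet error.} Both players talk in a round, and the conclusion of Lemma~\ref{lem:round}(1) fails.
\item \emph{False silence.} A player hears silence in a round in which the other talks.
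\item \emph{Fingerprint collision.} For the seed that Alice draws in some epoch, her word has the same fingerprint as a different word on Bob's list.
\end{enumerate}

\subsection{Correctness and Termination}

\begin{lemma}\label{lem:chain}
Suppose no bad event occurs. From epoch $E$ on, the joint state lies on one of the chains
\begin{gather}
(\st{Ask},\st{Open})\to(\st{Ask},\st{Reject})\to(\st{Wait},\st{Reject})\to(\st{Wait},\st{Listen})\to(\st{Data},\st{Listen}),\label{eq:chain1}\\
(\st{Ask},\st{Open})\to(\st{Ask},\st{Accept})\to(\text{terminated},\st{Accept})\to(\text{terminated},\text{terminated}).\label{eq:chain2}
\end{gather}
Each round leaves the joint state unchanged or advances it by one arrow. A clear round advances it unless it is at the end of a chain. On leaving $(\st{Ask},\st{Open})$, the players take~\eqref{eq:chain2} if and only if $w_M$ is on Bob's list, and the word he accepts is $w_M$. A reset returns them to the start of~\eqref{eq:chain1} if they are on that chain, and does not move them on~\eqref{eq:chain2}.
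\end{lemma}

\begin{proof}
In $(\st{Ask},\st{Open})$ both players talk. Alice can receive only ``pending'', and Bob can receive only the true fingerprint, which matches no listed word other than $w_M$. In the second state of either chain both still talk. So Bob does not hear silence, and Alice can receive only his true verdict. In all these states, a clear round delivers the packets.

In the third state Alice is silent and Bob talks, so only Bob can move. In $(\st{Wait},\st{Listen})$ only Alice can move. In these states a clear round causes the move, by Lemma~\ref{lem:round}(3). The statement about resets is immediate from the rules.
\end{proof}

In particular, Bob can output only $M$, and he terminates after Alice. On the half-duplex channel, the players never send in the same step. That they do terminate follows from Lemma~\ref{lem:cost}.

\subsection{Probability of Failure}

\begin{lemma}\label{lem:prob}
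The probability that some bad event occurs is at most $\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round}, the first two kinds have total probability at most $3K2^{-k_j}$ in epoch $j$. Bob's list for that epoch is fixed before Alice draws her seed. So by Lemma~\ref{lem:list}, a collision has probability at most $(2n_j+1)n_j2^{-\kappa_j}$. The two bounds add up to at most $\delta/(n_j+2)^2\le\delta/(j+1)^2$. Now sum over $j\ge1$.
\end{proof}

\subsection{Cost of the Algorithm}

Assume that no bad event occurs. Let $n\ge n_E$ be the last step of an epoch at whose end Bob is still running; $n=n_E$ is one such step. Put
\[
z=n-L\ge0,\qquad \Delta=\log\frac{n+L+1}\delta .
\]
Every epoch that starts by step $n+1$ has length $O_\theta(\Delta)$. All counts below refer to the first $n$ steps.

\begin{lemma}\label{lem:data}
Let $T_M$ be the number of flips in the steps in which Alice sends $C(w_M)$. The number of these steps is at most
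\[
H(L,T_M)+\theta T_M+4\theta z+O_\theta(\Delta).
\]
\end{lemma}

\begin{proof}
If they all precede epoch $E$, there are at most $n_E\le L+O_\theta(\Delta)$ of them. Otherwise, let $j\ge E$ be the last epoch that contains one. Bob rejected in epoch $j$, so $w_M$ was not on his list.

The steps before epoch $j$ in which Alice sent $C(w_M)$ form a schedule $D$. It has at most one segment before epoch $E$, and at most one in each later epoch. Therefore
\[
\pi(D)\le k_{E-1}+(n-n_E)/K\le\theta^2z+O_\theta(\Delta).
\]
Also $d_D(y,C(w_M))\le T_M$. Since~\eqref{eq:plausible} fails,
\[
F(|D|,T_M)<\lambda(w_M)+\pi(D)\le L+\theta^2z+O_\theta(\Delta).
\]
Apply Lemma~\ref{lem:volume}(3), and add the length of epoch $j$.
\end{proof}

The adversary can divide its flips between the data and the other rounds. Accordingly, define
\[
B_c=\max_{0\le t\le T}\big(R(L,t)+2c(T-t)\big).
\]
Clearly $B_c\ge2T$. By Lemma~\ref{lem:volume}(1) and (2),
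\begin{equation}\label{eq:B}
B_1=R(L,T),\qquad B_2\le R(L,T)+2T,\qquad B_2=R(L,T)\ \text{ if }T\le L/14 .
\end{equation}

\begin{lemma}\label{lem:cost}
If no bad event occurs, both players terminate within $L+(1+O(\theta))B_c+O_\theta(\log(L/\delta))$ steps. The constant in $O(\theta)$ is absolute.
\end{lemma}

\begin{proof}
Call a round a \emph{control round} if Alice is not in \st{Data}. By Lemma~\ref{lem:chain}, each epoch from $E$ on has at most four clear control rounds. These take at most $4z/K\le4\theta z$ steps in total.

Let $T_C$ be the number of flips in control rounds. A jammed round has $cb$ steps and more than $(1-\theta)b/2$ flips. So the jammed control rounds take at most
\begin{equation}\label{eq:jammed}
\frac{2c\,T_C}{1-\theta}\le(2c+8\theta)T_C
\end{equation}
steps. Adding Lemma~\ref{lem:data} and using $T_M+T_C\le T$, we obtain
\begin{equation}\label{eq:master}
z\le B_c+O(\theta T)+8\theta z+O_\theta(\Delta).
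\end{equation}
Now $\Delta\le\log(3L/\delta)+\log(z+1)$, so the last term is at most $\theta z+O_\theta(\log(L/\delta))$. Since $T\le B_c/2$ and $9\theta\le9/16$, we get
\[
z\le(1+O(\theta))B_c+O_\theta(\log(L/\delta)).
\]
As $T$ is finite, there is a largest admissible $n$, and Bob terminates in the following epoch. That epoch has length $O_\theta(\Delta)\le\theta z+O_\theta(\log(L/\delta))$, which gives the claim.
\end{proof}

\section{Unknown $L$}\label{sec:unknown}

So far Bob has used $L$ only to know that he should listen until epoch $E$. If he does not know $L$, the players could hold a reset in every epoch, but this would cost a constant fraction of $L$ even without noise. Instead, Alice first sends the \emph{header word} $w_H$, which is $0$ followed by the binary expansion of $L$.

\subsection{Algorithm Overview}

The players run Table~\ref{tab:alg}, with resets, from epoch $1$. Before epoch $E$, Alice uses $w_H$ in place of $w_M$. There are three changes.
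\begin{enumerate}
\item If Bob accepts a word beginning with $0$, he reads off $L$, computes $E$, and skips all resets before epoch $E$. On hearing silence, he enters \st{Listen} instead of terminating.
\item If Alice receives ``accept'' before epoch $E$, she enters \st{Wait} instead of terminating, and skips all resets before epoch $E$. When she then reaches \st{Data}, she sends $C(w_M)$.
\item At the start of epoch $E$, Alice switches to $w_M$, draws a new seed and enters \st{Ask}. Bob enters \st{Open}, even if he is in \st{Accept} for the header.
\end{enumerate}
Bob can follow the third rule. Either he has accepted the header and knows $E$, or he has not and is resetting in every epoch anyway. From epoch $E$ on, the algorithm is the one in Section~\ref{sec:known}.

\subsection{Probability of Failure}

The bad events are the same as before, and the proof of Lemma~\ref{lem:prob} is unchanged. Suppose none occurs. The proof of Lemma~\ref{lem:chain} then applies before epoch $E$, with $w_H$ in place of $w_M$ and with~\eqref{eq:chain2} replaced by
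\begin{equation}\label{eq:chain3}
(\st{Ask},\st{Open})\to(\st{Ask},\st{Accept})\to(\st{Wait},\st{Accept})\to(\st{Wait},\st{Listen})\to(\st{Data},\st{Listen}).
\end{equation}
No reset before epoch $E$ moves the players on this chain. The only word Bob can accept in this period is $w_H$. Hence epoch $E$ starts in $(\st{Ask},\st{Open})$, and Lemma~\ref{lem:chain} holds from then on.

\subsection{Number of Steps}

\begin{lemma}\label{lem:unknown}
The bound of Lemma~\ref{lem:cost} also holds for this algorithm.
\end{lemma}

\begin{proof}
Keep the notation $n,z,\Delta,T_M,T_C$. Before epoch $E$, Alice sends $C(w_M)$ in at most one segment, which ends with epoch $E-1$. So the proof of Lemma~\ref{lem:data} still applies. So do~\eqref{eq:jammed} and the bound on clear control rounds from epoch $E$ on. It remains to count the steps in which Alice sends $C(w_H)$, and the clear control rounds before epoch $E$.

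Let $j_0$ be the epoch in which Bob accepts the header, or $j_0=E$ if he never does. Put $n'=n_{j_0}$. During epochs $j_0,\dots,E-1$ the players are on~\eqref{eq:chain3}, so these epochs contain at most four clear control rounds altogether. In the earlier epochs, clear control rounds take at most $4n'/K\le4\theta n'$ steps.

Alice sends $C(w_H)$ only in the first $n'$ steps. Let $T_H$ be the number of flips made while she does so. If she sends it at all, consider the last epoch in which she does. Bob rejected in that epoch. So the schedule $D$ of her earlier transmissions of $C(w_H)$ satisfies
\[
F(|D|,T_H)<\lambda(w_H)+\pi(D)\le1+\theta^2n'+O(\Delta).
\]
By Lemma~\ref{lem:volume}(3) with $L=1$, she sends $C(w_H)$ in at most $(2+\theta)T_H+4\theta n'+O_\theta(\Delta)$ steps. Thus the steps that remained to be counted number at most
\begin{equation}\label{eq:header}
(2+\theta)T_H+8\theta n'+O_\theta(\Delta).
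\end{equation}

Each of the first $n'$ steps is counted in~\eqref{eq:jammed} or~\eqref{eq:header}. Hence $n'\le8T+8\theta n'+O_\theta(\Delta)$, which gives $n'\le16T+O_\theta(\Delta)$. So~\eqref{eq:header} is at most $2cT_H+O(\theta T)+O_\theta(\Delta)$. Since $T_M+T_C+T_H\le T$, inequality~\eqref{eq:master} still holds. The rest of the proof of Lemma~\ref{lem:cost} is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eta$ so that the term $O(\theta)$ in Lemma~\ref{lem:unknown} is at most $\gamma$. With probability at least $1-\delta$, no bad event occurs. Then Bob outputs $M$, and Lemma~\ref{lem:unknown} and~\eqref{eq:B} give the stated numbers of steps. On the half-duplex channel, at most one bit is sent per step in every state of~\eqref{eq:chain1}, \eqref{eq:chain2} and~\eqref{eq:chain3}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We adapt the volume argument of~\cite{berlekamp} to account for silence and for unknown parameters. It bounds the number of steps. It does not bound the number of bits sent by an algorithm that conveys information by waiting.

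\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $e\in\{\pm1\}^n$, define an oblivious adversary that acts only on the wire that Bob hears. In step $t\le n$ it multiplies the bit on the wire by $e_t$, except that in the first step of a silent run it sets the bit to $e_t$. It makes no other flips, and sets all other free bits to $1$. Its number of flips is at most the number of minus signs in $e$. Let $y_t$ be the resulting bit on the wire. If both players send in a half-duplex step, so that nobody listens, put $y_t=e_t$.

Fix the coins of both players. Bob's behavior is then determined by $y$, and Alice's by $M$ and $y$. Thus $y_te_t$ is determined by $M$ and $y_1,\dots,y_{t-1}$. For each $M$, the map $e\mapsto y$ is therefore a bijection of $\{\pm1\}^n$.

Let $q(M)$ be the probability that Bob outputs $M$ when $y$ is an infinite uniformly random string. Suppose he succeeds on $M$ within $N$ steps with probability at least $1-\delta$, for every $e\in\{\pm1\}^N$ with at most $T$ minus signs. The bijection gives
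\[
q(M)\ge(1-\delta)\,V(N,T)\,2^{-N}=(1-\delta)\,2^{-F(N,T)}.
\]
For part (1), take $\delta=1/2$ and use $\sum_Mq(M)\le1$. This gives $F(N,T)\ge L-1$.

For part (2), give Alice a fixed message $M_0$, and let $e\in\{\pm1\}^n$ be uniform. Then $y_1\cdots y_n$ is uniform, and Bob outputs a wrong message with probability at most $\delta$. Letting $n\to\infty$ gives $\sum_{M\ne M_0}q(M)\le\delta$, where $M$ ranges over all lengths. Hence, for each $T$,
\[
\sum_{L\ge1}2^{L-1}\,2^{-F(N(L,T),T)}\le\frac{\delta}{1-\delta}\le2\delta .
\]
Each term is at most $1/2$, so $F(N(L,T),T)\ge L$ and $N(L,T)\ge H(L,T)$. Since $\sum_L1/L$ diverges, infinitely many $L$ satisfy $F(N(L,T),T)\ge L+1+\log(L/\delta)$. Finally, $F$ grows by at most $1$ per step, and so $F(H(L,T),T)<L+1$. For these $L$ we conclude that $N(L,T)\ge H(L,T)+\log(L/\delta)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

To send a message through an unknown amount of noise, the players need to hide only the bit that is currently being sent. On a full-duplex channel they can then come within a factor $1+\gamma$ of the Hamming redundancy, plus $O_\gamma(\log(L/\delta))$ steps, for every number of flips. On a half-duplex channel they can do so for up to $L/14$ flips, and they lose at most $2(1+\gamma)T$ further steps beyond that.

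Several questions remain. First, is any such loss necessary on the half-duplex channel when $T$ is large? Second, our data code comes from a probabilistic argument and is decoded by exhaustive search, and the constant in $O_\gamma$ is exponential in a power of $1/\gamma$. Can the same cost be achieved in polynomial time, or with $\gamma=0$? Third, can the bounds of~\cite{dani,fgg} for general interactive protocols be attained against a strictly causal adversary? Lemma~\ref{lem:round} converts flips into erasures of whole packets, and may be a useful starting point.

\end{document}
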